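# Nearly Tight Bit Complexity of Binary Embedding in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary embedding replaces $n$ unit vectors by $k$-bit strings, so that the matrix $H$ of normalized Hamming distances is close to the matrix $A$ of normalized angles. Kim, Kim, and Choi (2018) prove that, on data with small infinity norm, circulant binary embedding (CBE) controls every entry of $H-A$ with the optimal number of bits. Their experiments also measure the spectral norm of $H-A$, to which entrywise lower bounds do not apply. We ask how many bits a worst-case dataset needs for $\|H-A\|_2\le\epsilon n$ when the code may depend on the data.

If every bit is the sign of an affine function, the answer is $\Theta(\epsilon^{-2})$. Random CBE is therefore worst-case optimal among such codes on data with small infinity norm. For arbitrary codes the answer is strictly smaller, but only by logarithmic factors. Every dataset has a code with $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$ bits, and some datasets need $\Omega(\epsilon^{-2}/\log^{58}(1/\epsilon))$ bits. The latter bound holds even in the weaker cut norm.

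Table 1: Number of bits for $\|H-A\|_2\le\epsilon n$.

| Methods | Bit Complexity | Conditions |
|---|---|---|
| CBE (Kim, Kim, and Choi 2018) | $\mathcal O(\epsilon^{-2}\log n)$ | small infinity norm |
| CBE, via (Yu et al. 2015) | $\mathcal O(\epsilon^{-2})$ | small infinity norm |
| Any projection code (Theorem 1) | $\Omega(\epsilon^{-2})$ | worst-case data, large $n$ |
| Any code (Theorem 2) | $\Omega(\epsilon^{-2}/\log^{58}(1/\epsilon))$ | worst-case data, large $n$ |
| Data-dependent code (Theorem 3) | $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$ | all data, existence only |

## Introduction

Signs of Gaussian projections turn angles into Hamming distances (Charikar 2002). CBE computes such signs in nearly linear time by using a circulant matrix (Yu et al. 2014). Improving on (Yu et al. 2015; Oymak 2016), Kim, Kim, and Choi (2018) show that $\mathcal O(\epsilon^{-2}\log n)$ bits of CBE preserve all angles up to $\epsilon$ if the data have small infinity norm. This matches the lower bound for data-oblivious embeddings in (Yi, Caramanis, and Price 2015).

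Kim, Kim, and Choi test CBE by its relative Frobenius and spectral errors, and find it indistinguishable from unstructured projection. That comparison leaves open whether another code could be much better than both. The spectral error is a natural one to study, since it governs the eigenvalues and eigenvectors computed from the codes.

This paper determines how far the spectral error can be improved in the worst case:

- Learning the projection, circulant or not, and adding thresholds saves at most a constant factor in the number of bits.
- Assigning arbitrary strings to the data points saves at most a polylogarithmic factor.
- A logarithmic factor can be saved. The spectral distortion $\mathcal O(1/\sqrt{k\log k})$ is attainable on every dataset.

## Background

This section fixes the error measures and recalls what is known for CBE. Throughout, $c,C>0$ are absolute constants that may change from line to line, and logarithms are natural.

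### Binary Embedding: Error Measures

Let $\mathcal D=\{x_1,\dots,x_n\}\subset\mathcal S^{d-1}$. A $k$-bit *code* is any map $h:\mathcal D\to\{\pm1\}^k$. It is a *projection code* if each bit has the form $h_l(x)=\mathrm{sgn}(w_l^\top x+b_l)$. Let $H_{ij}$ be the fraction of bits on which $h(x_i)$ and $h(x_j)$ differ, and let $A_{ij}$ be the angle between $x_i$ and $x_j$ divided by $\pi$.

**Definition 1.** The *spectral distortion* and the *cut distortion* of $h$ are
$$\mathrm{err}_2(h)=\frac{\|H-A\|_2}{n},\qquad \mathrm{err}_\square(h)=\frac{\|H-A\|_\square}{n^2},$$
where $\|M\|_\square=\max_{S,T}|\sum_{i\in S,j\in T}M_{ij}|$.

These satisfy
$$\mathrm{err}_\square\le\mathrm{err}_2\le\|H-A\|_F/n\le\max_{i,j}|H_{ij}-A_{ij}|.$$

We work with similarity matrices. Let $f=(\mathrm{sgn}(g^\top x_i))_{i\le n}$ with $g\sim\mathcal N(0,I)$, and let $f^{(l)}=(h_l(x_i))_{i\le n}$. Put
$$K=\mathbb E[ff^\top],\qquad \widehat K=\frac1k\sum_{l=1}^kf^{(l)}f^{(l)\top}.$$
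Then $K_{ij}=1-2A_{ij}=\frac2\pi\arcsin(x_i^\top x_j)$ (Charikar 2002), and $\widehat K-K=-2(H-A)$.

### Circulant Binary Embedding: Known Guarantee

CBE keeps the first $k$ bits of $\mathrm{sgn}(G_c^\top Dx)$, where $G_c$ is a Gaussian circulant matrix and $D$ is a diagonal matrix of random signs. Let $\rho=\max_i\|x_i\|_\infty$. Each $H_{ij}$ has mean $A_{ij}$ and variance at most $1/(4k)+32\rho$ (Yu et al. 2015, Theorem 3). Therefore
$$\mathbb E\,\mathrm{err}_2^2\le 33/k\quad\text{if }\rho\le1/k.\tag{1}$$
Unstructured Gaussian projection satisfies Eq. 1 for every $\rho$.

## Motivation

The Frobenius error is easy to settle. For orthonormal data, $\widehat K$ has rank at most $k$ and trace $n$, so $\|\widehat K-K\|_F^2\ge n^2/k-n$. The spectral error is harder, for two reasons.

- **Rank is not the obstruction.** The data-dependent lower bound of (Yi, Caramanis, and Price 2015) concerns the largest entry of $H-A$. In spectral norm, $K$ is always within $n/(k+1)$ of a matrix of rank $k$, because it is positive semidefinite with trace $n$. Rank alone cannot force more than $\mathcal O(1/\epsilon)$ bits.
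- **Known zonotope bounds do not suffice.** We show that a good code yields a zonotope, that is, a sum of segments, whose support function is close to that of a ball in $L^1$. The harmonic-analysis bound of (Bourgain, Lindenstrauss, and Milman 1989) requires closeness in $L^2$. Li, Wang, and Woodruff (2019) obtain $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$ bounds for $\ell_1$ subspace sketches, but their hard bodies encode random bits, whereas ours is a ball.

## Main Results for Spectral Bit Complexity

**Theorem 1.** *For every sufficiently large $k$ and every even $n\ge n_0(k)$, there are $n$ points in $\mathcal S^{2k}$ on which every projection code with at most $k$ bits has $\mathrm{err}_2\ge c/\sqrt k$.*

**Theorem 2.** *For every sufficiently large $k$ and every $n\ge k\log^{58}k$, there are $n$ unit vectors in dimension $\lceil\log^{26}(2k)\rceil$ on which every code with at most $k$ bits has*
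$$\mathrm{err}_2\ \ge\ \mathrm{err}_\square\ \ge\ \frac1{\sqrt k\,\log^{29}k}.$$

**Theorem 3.** *For every finite set of unit vectors and every $k\ge2$, there is a $k$-bit code with*
$$\mathrm{err}_2\le\frac C{\sqrt{k\log k}}.$$

Solving for $k$ gives the last three rows of Table 1.

### Discussion on the Conditions

A small infinity norm does not avoid the lower bounds. The map $x\mapsto(x,\dots,x)/\sqrt M$, with $M$ copies, preserves angles and creates no new projection codes. It makes $\rho$ and $\rho\log d$ arbitrarily small. The hard datasets can thus meet every requirement on $\rho$ in Condition 1 of (Kim, Kim, and Choi 2018), with $n>d$ as well. By Eq. 1, CBE then attains the rate in Theorem 1.

Since $\|A\|_2\le n$, both lower bounds hold for the relative error $\|H-A\|_2/\|A\|_2$ used in their experiments. The upper bounds transfer to it when the average angle is bounded below, since $\|A\|_2/n$ is at least the average entry of $A$.

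All results concern the normalized Hamming distance itself, without rescaling or another decoder. Theorem 3 assigns strings to the given points only, and we claim no fast algorithm for it. The exponents in Theorem 2 are not optimized.

## Proof of Theorem 1

The dataset forces many bits to be unbalanced but not constant. The errors of such bits cannot cancel.

Fix a large $r$ and put $N=n/2$. We show that, for large $N$, every projection code of length $k\le r/2$ has $\varepsilon:=\mathrm{err}_2\ge c/\sqrt k$ on the points
$$x_i=\frac{(1,y_i)}{\sqrt2},\qquad x_{N+i}=\Big(\cos\tfrac1N,\ y_i\sin\tfrac1N\Big),\qquad i\le N.$$
Here $y_1,y_2,\dots$ are independent and uniform on $\mathcal S^{r-1}$. Almost surely, their empirical measures converge weakly, and uniformly over intersections of two caps (Vapnik and Chervonenkis 1971). Fix such a sequence. The terms $o(1)$ below vanish as $N\to\infty$, uniformly over codes. We may assume $\varepsilon\le0.005$.

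On the first $N$ points, bit $l$ is $\phi_l(y_i)$, where $\phi_l$ is $1$ on a cap and $-1$ elsewhere. Negating a bit does not change $H$. So we may assume that $\phi_l(y)=\mathrm{sgn}(u_l^\top y+b_l)$ almost everywhere, with $|u_l|=1$ and $b_l\in[0,1]$. For uniform $y$, let $m_l=\mathbb E\phi_l\ge0$ and $F=\frac1k\sum_lm_l\phi_l$.

Each $N\times N$ block of $\widehat K-K$ has spectral norm at most $4\varepsilon N$. In the off-diagonal block, the entries of $K$ tend to $1/2$. In the first diagonal block, the row averages of $K$ tend uniformly to
$$K_0=\mathbb E\,\tfrac2\pi\arcsin\tfrac{1+y^\top y'}2,$$
where $y'$ is an independent copy of $y$. Testing the two blocks on the all-ones vector gives
$$\frac1k\sum_lm_l\ge\frac12-4\varepsilon-o(1),\qquad\|F-K_0\|_{L^2}\le4\varepsilon+o(1).\tag{2}$$
We have $\mathbb EF=\frac1k\sum_lm_l^2$. Also $K_0\le0.35$, because $K_0\to1/3$ as $r\to\infty$. Hence
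$$\frac1k\sum_lm_l(1-m_l)\ge0.1.\tag{3}$$

Let $T=\sqrt r\,u_l^\top y$ and $t_l=\mathbb E[(1-T^2)\phi_l]$. The even part of $\phi_l$ is the indicator of $|T|\le\sqrt r\,b_l$, an event of probability $m_l$. Thus $t_l=\int_0^{m_l}(1-Q(s)^2)\,ds$, where $Q$ is the quantile function of $|T|$. This is a concave function of $m_l$. It vanishes at $0$ and $1$, and its maximum is $\frac12\mathbb E|1-T^2|\ge c$. It follows that $t_l\ge c\,m_l(1-m_l)$.

Put $v_l=m_lt_l\ge0$ and $B=\sum_lv_l(u_lu_l^\top-I/r)$. By $k\le r/2$, Eq. 3 and Jensen's inequality,
$$\|B\|_F^2\ge\sum_lv_l^2-\frac1r\Big(\sum_lv_l\Big)^2\ge\frac12\sum_lv_l^2\ge ck.$$
The matrix $\mathbb E[\phi_l(I-ryy^\top)]$ is traceless and invariant under orthogonal maps fixing $u_l$. It therefore equals $\frac r{r-1}t_l(u_lu_l^\top-I/r)$. Since $B$ is traceless,
$$-\mathbb E[(F-K_0)\,ry^\top By]=\frac r{r-1}\frac{\|B\|_F^2}k,\qquad\mathbb E(ry^\top By)^2=\frac{2r}{r+2}\|B\|_F^2.$$
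Cauchy–Schwarz gives $\|F-K_0\|_{L^2}\ge\|B\|_F/(\sqrt2k)\ge c/\sqrt k$. Eq. 2 completes the proof. □

## Proof of Theorem 2

We first prove the zonotope bound and then reduce codes to it. In this section $u$ is uniform on $\mathcal S^{r-1}$ and $\xi\sim\mathcal N(0,I_r)$. For a unit vector $v$, the number $\mu=\mathbb E|u^\top v|$ is at least $c/\sqrt r$. The even moments of $u^\top v$ are at most those of $\mathcal N(0,1/r)$.

**Lemma 1.** *Let $k$ be sufficiently large, $L=\log k$ and $r\ge L^{26}$. Let $u_1,\dots,u_k\in\mathcal S^{r-1}$ and $a_1,\dots,a_k\in[0,1]$ with $\sum_la_l\ge3k/4$. Then*
$$\Phi(\xi)=\sum_la_l\big(|u_l^\top\xi|-\mu|\xi|\big)\quad\text{satisfies}\quad\mathbb E|\Phi|\ge c\sqrt k\,L^{-5/2}.$$

*Proof.* As in the method of Roth (1954), we correlate $\Phi$ with an oscillating test function.

We may assume that $X=\max(1,\mathbb E|\Phi|)$ is at most $\sqrt k$. Let $q\in[L,L+2]$ be even, and put $q'=q/(q-1)$. Since $\mu|\xi|=\mathbb E_u|u^\top\xi|$, we have $\mathbb E\Phi=0$ and $\|\Phi\|_{L^2}\le2k$. By interpolation,
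$$\|\Phi\|_{L^{q'}}\le X^{1-2/q}(2k)^{2/q}\le CX.\tag{4}$$

*Step 1: most directions are nearly orthogonal.* Choose an even $j$ with $k^{1/13}\le L^j\le L^2k^{1/13}$, so that $4\le j\le L$. Take Hermite components of degree $j$ in
$$\sum_la_l|u_l^\top\xi|=\Big(\sum_la_l\Big)\mathbb E_u|u^\top\xi|+\Phi.$$
Fact 1 in the Appendix and Eq. 4 give
$$\sum_{l,l'}a_la_{l'}(u_l^\top u_{l'})^j\le2k^2(j/r)^{j/2}+Cj^3(q-1)^jk\le2k^2L^{-25j/2}+CkL^{j+3}.$$
At least $k/2$ indices have $a_l\ge1/2$. Call two of them, possibly equal, *neighbors* if $|u_l^\top u_{l'}|\ge L^{-2}$. The number of ordered pairs of neighbors is at most
$$4L^{2j}\big(2k^2L^{-25j/2}+CkL^{j+3}\big)\le Ck^{1+3/13}L^9\le k^{1.24}.$$
Discard the indices with more than $k^{1/4}$ neighbors. There are at most $k^{0.99}$ of them, so a set $I$ of at least $k/4$ indices remains.

*Step 2: moments of the test function.* Put $\omega=\sqrt{6L}$ and $S=\sum_{l\in I}\cos(\omega u_l^\top\xi)$. Then
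$$\sigma^2:=\mathbb ES^2=\sum_{l,l'\in I}e^{-\omega^2}\cosh(\omega^2u_l^\top u_{l'})\ge k/8.$$
Expanding the cosines gives
$$\mathbb ES^q=2^{-q}\sum\exp\big(-\tfrac12|z_1+\dots+z_q|^2\big),$$
where $z_t=\pm\omega u_{l_t}$ and the sum runs over all signs and all $(l_t)\in I^q$.

For a given term, join positions $t$ and $t'$ when $l_t$ and $l_{t'}$ are neighbors. Choose a spanning tree of each connected component. Positions in different trees satisfy $|z_t^\top z_{t'}|\le6/L$. Since $3q^2/L\le4q$, the term is at most
$$e^{4q}\prod_{\text{trees }T}\exp\Big(-\tfrac12\Big|\sum_{t\in T}z_t\Big|^2\Big).$$
Now fix the forest, and sum this bound over all signs and all indices for which every edge joins neighbors. The sum factors over trees. Including its factor $2^{-s}$, a tree with $s$ vertices contributes at most:

- $ke^{-\omega^2/2}\le\sigma$, if $s=1$;
- $\sigma^2$, if $s=2$;
- $k\cdot k^{(s-1)/4}\le k^{s/2}\le(3\sigma)^s$, if $s\ge3$.

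There are at most $q^q$ forests on $q$ labeled vertices. Therefore
$$\|S\|_{L^q}\le CL\sigma.\tag{5}$$

*Step 3: correlation.* We use the identity $|t|=\frac2\pi\int_0^\infty\lambda^{-2}(1-\cos\lambda t)\,d\lambda$. For unit vectors $v,v'$ with $v^\top v'=s$, it gives
$$\kappa(s):=-\mathrm{Cov}\big(|v^\top\xi|,\cos(\omega v'^\top\xi)\big)=\frac2\pi\int_0^\infty e^{-(\lambda^2+\omega^2)/2}\,\frac{\cosh(\lambda\omega s)-1}{\lambda^2}\,d\lambda.$$
For a lower bound, restrict the integral to $[\omega,\omega+1/\omega]$. For an upper bound, use $\cosh t-1\le\frac{t^2}2\cosh t$. We obtain
$$0\le c\,\omega^{-3}e^{-\omega^2}\big(\cosh(\omega^2s)-1\big)\le\kappa(s)\le e^{-\omega^2/2+\omega^2s^2}.$$
In particular, $\mathbb E_u\kappa(u^\top v)\le k^{-3}(1-2\omega^2/r)^{-1/2}\le2k^{-3}$. Hence
$$-\mathbb E[\Phi S]\ge\frac12\sum_{l,l'\in I}\kappa(u_l^\top u_{l'})-\frac2k\ge c\,\omega^{-3}(\sigma^2-k^{-4})-\frac2k\ge cL^{-3/2}\sigma^2.$$
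By Hölder's inequality, Eq. 4 and Eq. 5, the left side is at most $CXL\sigma$. Thus $X\ge c\sqrt kL^{-5/2}>1$, which proves the lemma. □

**The dataset.** Draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal S^{r-1}$, and let $x$ be uniform as well. For every unit vector $v$ we have $\mathbb E[\mathrm{sgn}(v^\top x)x]=\mu v$. Using this twice gives $\mathbb E[K_{ij}x_j\mid x_i]=\mu^2x_i$ for $j\ne i$.

Let $\mathcal F$ be the convex hull of the functions $x\mapsto|v^\top x|$ with $|v|\le1$. By a variance bound, Fact 2 and Markov's inequality, we can fix a sample with two properties:

(a) The average over $i$ of $\big|\frac1n\sum_jK_{ij}x_j-\mu^2x_i\big|$ is at most $C_0/\sqrt n$.

(b) For every $\psi\in\mathcal F$, the sample means of $\psi$ and $(\mu^2-\psi)_+$ are within $C_0/\sqrt n$ of their expectations.

Here $C_0$ is an absolute constant.

**The reduction.** Consider any code whose length $k$ is large and satisfies $\log^{26}k\le r$. Put $\delta=\mathrm{err}_\square+n^{-1/2}$ and
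$$v_l=\frac1n\sum_jh_l(x_j)x_j,\qquad\psi(x)=\frac1k\sum_l|v_l^\top x|.$$
Then $\psi\in\mathcal F$. By (b), $|v_l|\le\mu':=\mu+C_0/\sqrt n$. Therefore
$$\mathbb E\psi=\frac\mu k\sum_l|v_l|\le\mu^2+C\delta.\tag{6}$$
On the other hand, whatever the bits are,
$$\psi(x_i)\ge\frac1k\sum_lh_l(x_i)\,v_l^\top x_i=\frac1n\sum_j\widehat K_{ij}\,x_i^\top x_j.$$
Let $J=\{i:\psi(x_i)<\mu^2\}$. By (a) and Fact 3,
$$\frac1n\sum_i(\mu^2-\psi(x_i))_+\le\frac1{n^2}\sum_{i\in J}\sum_j(K-\widehat K)_{ij}\,x_i^\top x_j+\frac{C_0}{\sqrt n}\le C\delta.$$
With (b) and Eq. 6, this gives $\mathbb E|\psi-\mu^2|\le C\delta$. It follows that $\mathbb E|\psi-\mathbb E\psi|\le C\delta$.

Write $v_l=\mu'a_lu_l$ with $|u_l|=1$ and $a_l\in[0,1]$. If $\delta\le c/r$ for a small enough $c$, then $\mathbb E\psi\ge\mu^2-C\delta$ implies $\sum_la_l\ge3k/4$, so Lemma 1 applies. On the sphere, $\Phi=(k/\mu')(\psi-\mathbb E\psi)$. By homogeneity,
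$$\mathbb E|\Phi(\xi)|\le\sqrt r\,(k/\mu)\,C\delta\le Crk\delta.$$
Whether or not $\delta\le c/r$, we conclude that
$$\mathrm{err}_\square+n^{-1/2}\ge\frac c{r\sqrt k\,\log^{5/2}k}.\tag{7}$$

Finally, let $k$ be as in the theorem and take $r=\lceil\log^{26}(2k)\rceil$. A code with at most $k$ bits can be repeated, without changing $H$, until its length lies in $[k,2k]$. Eq. 7 then gives $\mathrm{err}_\square+n^{-1/2}\ge ck^{-1/2}\log^{-28.5}k$. Since $n^{-1/2}\le k^{-1/2}\log^{-29}k$, the theorem follows. □

## Proof of Theorem 3

We draw most bits independently. We then draw a short second batch from a modified distribution that cancels much of the first batch's error.

Three ingredients come from elsewhere. Partitioning to beat independent sampling is used in zonotope approximation (Matoušek 1996). Conditioning on a short label to reduce covariance is used in (Barak, Raghavendra, and Steurer 2011). Our reweighting is the method of control variates. The additional step is to flip individual bits, which takes the code outside the class covered by Theorem 1.

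**Notation.** Give $\mathbb R^n$ the inner product $\langle v,v'\rangle=\frac1n\sum_iv_iv_i'$, with norm $|\cdot|$, and let a matrix $M$ act by $v\mapsto\frac1nMv$. Traces, products and inner products of matrices refer to these operators. Thus
$$\mathrm{tr}\,K=1,\qquad\|M\|_{\rm op}=\|M\|_2/n,\qquad\|M\|_{\rm HS}^2=\mathrm{avg}_i|M_i|^2,$$
where $M_i$ is row $i$. For self-adjoint $R$, row $i$ of $MR$ is $RM_i$.

Let $\mathcal C$ be the convex hull of $\{vv^\top:v\in\{\pm1\}^n\}$. The only property of $K=\mathbb E[ff^\top]$ that we use is $K\in\mathcal C$.

We may assume that $k$ is large. Set
$$m=\lfloor0.01\log k\rfloor,\quad\tau=m^{-2},\quad\gamma=k^{-0.1},\quad k_2=\lceil k^{0.9}\rceil,\quad k_1=k-k_2,\quad\beta=\frac{k_2}{2k_1}.$$
Let $P$ project onto the top $m^2$ eigenvectors of $K$, with $P=I$ if $n\le m^2$. Put $Q=I-P$, so that $\|QKQ\|_{\rm op}\le\tau$.

Let $\mathcal R=\{R\succeq0:R=PRP,\ \mathrm{tr}\,R\le1\}$. Take a $\tau$-net of $\mathcal R$ in operator norm with at most $(3/\tau)^{m^4}$ elements, and replace each element $R'$ by $(R'+\tau P)/2$. This gives $\mathcal R_0\subset\mathcal R$ with $|\mathcal R_0|\le e^{m^5}$. Every element of $\mathcal R$ is $\preceq2R$ for some $R\in\mathcal R_0$.

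**Lemma 2.** *Let $R\in\mathcal R$ and $\Psi=R^{1/2}f$. There is a random label $Y$, jointly distributed with $f$ and taking at most $32^m$ values, with the following properties. Put*
$$\bar f=\mathbb E[f\mid Y],\qquad\bar\Psi=R^{1/2}\bar f,\qquad B_i=\mathbb E\big[(1-\bar f_i^2)\bar\Psi\bar\Psi^\top\big].$$
*The covariance of $\Psi-\bar\Psi$ has operator norm at most $\tau$ and trace at most $2/m$. Moreover, $\mathrm{tr}\,B_i(B_i+\tau I)^{-1}\le2m$ for every $i$.*

*Proof.* Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\mathbb E\Psi\Psi^\top=R^{1/2}KR^{1/2}$, and let $\Psi_j$ be the coordinates of $\Psi$ in an orthonormal eigenbasis. We have $\sum_j\sigma_j\le\|R^{1/2}\|_{\rm HS}\|K^{1/2}\|_{\rm HS}\le1$, so $\sigma_j\le1/j$.

Put $t=1+\lfloor\sum_{j\le m}|\Psi_j|\rfloor$. Then $\mathbb Et^2\le4$, and $t\le1+\sqrt m$ because $|\Psi|\le1$. Round each $\Psi_j$ with $j\le m$, independently and without bias, to an adjacent multiple of $t/m$. Let $Y$ record $t$ and the $m$ integer multipliers. Their absolute values sum to at most $2m$, so $Y$ takes at most $(1+\sqrt m)2^m\binom{3m}m\le32^m$ values.

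Estimate $\Psi$ by the rounded coordinates followed by zeros. The second-moment matrix of the error is diagonal. Its entries are at most $\mathbb Et^2/(4m^2)\le\tau$ for $j\le m$, and at most $j^{-2}$ for $j>m$. The conditional mean does at least as well in every direction, which proves the first claim.

Finally, $B_i\preceq\mathbb E\Psi\Psi^\top$. The last trace is therefore at most $\sum_j\min(1,m^2/j^2)\le2m$. □

Fix such a label for each $R\in\mathcal R_0$. Let $\mathcal T_R$ be the linear map that replaces row $M_i$ by $(B_i+\tau I)^{-1/2}R^{1/2}M_i$. Its norm on Hilbert–Schmidt space is at most $m$.

The random matrix $Z=ff^\top-K$ has entries bounded by $2$. Let $\Sigma$ be its covariance operator on Hilbert–Schmidt space, and let $\Pi$ be the spectral projection of $\Sigma$ for eigenvalues above $\gamma$. Then $Z'=Z-\Pi Z$ is symmetric, has $\|Z'\|_{\rm HS}\le2$, and has covariance at most $\gamma I$. Every bilinear expression in $Z'$ and $\Pi Z$ has mean zero.

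Draw $k_1$ independent copies of $f$. Let $E$ be the average of the corresponding copies of $Z$, and put $E'=E-\Pi E$.

**Lemma 3.** *With positive probability, all of the following hold:*

(i) $\mathrm{avg}_i|E_i|^4\le C/k^2$, *and hence* $\|E\|_{\rm HS}\le C/\sqrt k$;

(ii) $\|PE'P\|_{\rm op}+\|QE'Q\|_{\rm op}\le C/\sqrt{km}$;

(iii) $\|\mathcal T_RE'\|_{\rm HS}^2\le Cm/k$ *for every* $R\in\mathcal R_0$.

*Proof.* Each $E_i$ is an average of bounded, independent, centered vectors, so $\mathbb E|E_i|^4\le C/k^2$.

Next, $\mathbb E\|PE'P\|_{\rm HS}^2\le m^4\gamma/k_1$. For $W=QZ'Q$ we have
$$\mathbb EW^2\preceq\mathbb E(QZQ)^2\preceq QKQ,$$
so $\mathrm{tr}(\mathbb EW^2)^2\le\tau$. Expanding the fourth power and using $\mathrm{tr}(W_1W_2W_1W_2)\le\mathrm{tr}(W_1^2W_2^2)$ gives
$$\mathbb E\,\mathrm{tr}(QE'Q)^4\le16k_1^{-3}+3\tau k_1^{-2}.$$
By Markov's inequality, (i) and (ii) hold together with probability at least $1/2$.

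For (iii), fix $R$. Let $\Gamma$ be the orthogonal projection onto the span of the at most $32^m$ values of $\mathcal T_R(\bar f\bar f^\top-K)$. Then $\mathbb E\|\Gamma\mathcal T_RZ'\|_{\rm HS}^2\le32^mm^2\gamma\le1$. Also,
$$\mathbb E\|(I-\Gamma)\mathcal T_RZ'\|_{\rm HS}^2\le\mathbb E\|(I-\Gamma)\mathcal T_RZ\|_{\rm HS}^2\le\mathbb E\|\mathcal T_R(ff^\top-\bar f\bar f^\top)\|_{\rm HS}^2.$$
Row $i$ of the last matrix is
$$(B_i+\tau I)^{-1/2}\big[(f_i-\bar f_i)\bar\Psi+f_i(\Psi-\bar\Psi)\big].$$
By Lemma 2, its mean square is at most $2\cdot2m+2\tau^{-1}\cdot2/m=8m$. Hence $\mathbb E\|\mathcal T_RZ'\|_{\rm HS}^2\le9m$.

Apply Fact 4 with $b=2m$, $v=m^2\gamma$ and $t=2m^5$. A union bound over $\mathcal R_0$ shows that (iii) fails with probability at most $e^{-m^5}$. □

Fix a first batch satisfying Lemma 3. From now on, $\mathbb E$ refers to a fresh copy of $f$. The function $w(f)=\langle\Sigma^{-1}\Pi E,Z\rangle$ satisfies
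$$\mathbb Ew=0,\qquad\mathbb E[wZ]=\Pi E,\qquad|w|\le2\|E\|_{\rm HS}/\gamma\le Ck^{-0.4}.\tag{8}$$
So $1-w/\beta$ is a probability density, and
$$K_1=\mathbb E[(1-w/\beta)ff^\top]\in\mathcal C,\qquad\beta(K_1-K)=-\Pi E.\tag{9}$$
Reweighting thus cancels $\Pi E$. The next lemma reduces $E'$ by flipping bits.

**Lemma 4.** *There is $K_2\in\mathcal C$ with $\|E'+\beta(K_2-K)\|_{\rm op}\le C/\sqrt{km}$.*

*Proof.* If $n\le m^2$, take $K_2=K$ and use (ii). So assume $n>m^2$. By the minimax theorem, it suffices to fix a symmetric $N$ of trace norm at most $1$ and find $K_2\in\mathcal C$ with
$$\langle N,E'+\beta(K_2-K)\rangle\le C/\sqrt{km}.$$
Choose $R\in\mathcal R_0$ with $(PN^2P)^{1/2}\preceq2R$. The polar decomposition of $NP$ gives, for every $M$,
$$\langle NP,M\rangle\le\sqrt2\,\|MR^{1/2}\|_{\rm HS}.\tag{10}$$
Put $e_i=R^{1/2}E'_i$ and $q_i=\langle e_i,(B_i+\tau I)^{-1}e_i\rangle$. By (iii), $\mathrm{avg}_iq_i\le Cm/k$.

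Call $i$ *bad* if $|E'_i|>k^{-1/4}$. By Eq. 8, the entries of $\Pi E$ are at most $Ck^{-0.4}$ in absolute value. With (i), this gives $\mathrm{avg}_i|E'_i|^4\le Ck^{-1.6}$. Therefore
$$\frac1n\sum_{i\text{ bad}}|e_i|^2\le Ck^{-1.1}.\tag{11}$$

*The flips.* Let $a_i=0$ for bad $i$, and $a_i=(B_i+\tau I)^{-1}e_i$ otherwise. Define
$$s_i=\langle a_i,\bar\Psi\rangle,\qquad\Delta_i=-(1-\bar f_i^2)s_i-2|s_i|(f_i-\bar f_i).$$
Since $1-\bar f_i^2\le2(1-f_i\bar f_i)$, we have $f_i\Delta_i\le0$. Also $|\Delta_i|\le5m^2k^{-1/4}\le\beta$.

Given $(f,Y)$, flip each $f_i$ independently with probability $|\Delta_i|/(2\beta)$. The resulting sign vector $f'$ has conditional mean $f+\Delta/\beta$. Let $K_2=\mathbb E[f'f'^\top]$ and $G=\mathbb E[\Delta f^\top]$. Then
$$\beta(K_2-K)=G+G^\top+\beta^{-1}\mathbb E[\Delta\Delta^\top]+\Lambda,$$
where $\Lambda$ is diagonal and $0\le\Lambda_{ii}\le2\,\mathbb E|\Delta_i|$.

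*The small terms.* Conditioning on $Y$ gives
$$\mathbb E[s_i^2(f_i-\bar f_i)^2]=\mathbb E[s_i^2(1-\bar f_i^2)]=\langle a_i,B_ia_i\rangle\le q_i.\tag{12}$$
Hence $\mathbb E\Delta_i^2\le5q_i$ and $\mathbb E|\Delta|^2\le Cm/k$. It follows that
$$\|\Lambda\|_{\rm HS}^2\le\frac{Cm}{kn},\qquad\|GQ\|_{\rm op}^2\le\frac{Cm\tau}k,\qquad\|\beta^{-1}\mathbb E[\Delta\Delta^\top]\|_{\rm op}\le Cmk^{-0.9}.$$
All three matrices therefore have operator norm at most $C/\sqrt{km}$. Using (ii) and the identity $E'=E'P+PE'-PE'P+QE'Q$, we obtain
$$\langle N,E'+\beta(K_2-K)\rangle\le2\langle NP,E'+G\rangle+C/\sqrt{km}.\tag{13}$$

*The main term.* Row $i$ of $(E'+G)R^{1/2}$ is $e_i+\mathbb E[\Delta_i\Psi]$. For bad $i$ this is $e_i$. For the other rows, conditioning on $Y$ and using $e_i-B_ia_i=\tau a_i$ shows that it equals
$$\tau a_i-2\,\mathbb E\big[|s_i|(f_i-\bar f_i)(\Psi-\bar\Psi)\big].$$
The first vector has norm at most $\sqrt{\tau q_i}$. The second has norm at most $2\sqrt{\tau q_i}$, by Cauchy–Schwarz, Eq. 12 and Lemma 2. With Eq. 11,
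$$\|(E'+G)R^{1/2}\|_{\rm HS}^2\le9\tau\,\mathrm{avg}_iq_i+Ck^{-1.1}\le\frac C{km}.$$
Eq. 10 and Eq. 13 complete the proof. □

To finish, let $K'=(K_1+K_2)/2\in\mathcal C$. Draw $k_2$ independent sign vectors with second-moment matrix $K'$. The average $\widehat K'$ of their outer products satisfies $\mathbb E\|\widehat K'-K'\|_{\rm HS}^2\le1/k_2$. Fix a draw that meets this bound.

The two batches form a $k$-bit code. By Eq. 9,
$$\widehat K-K=\frac{k_1}k\big[E'+\beta(K_2-K)\big]+\frac{k_2}k(\widehat K'-K').$$
By Lemma 4, its operator norm is at most $C/\sqrt{km}+2k^{-0.55}\le C/\sqrt{k\log k}$. This proves Theorem 3. □

## Conclusions

On data with small infinity norm, CBE has the best worst-case spectral distortion of any projection code, up to a constant. Arbitrary codes improve the worst-case bit complexity by a factor between $\log(1/\epsilon)$ and $\log^{58}(1/\epsilon)$, up to constants. The exponent $2$ in $\epsilon^{-2}$ therefore cannot be lowered, even in the cut norm. The exact logarithmic factor remains open.

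## Appendix

The proofs use the following standard results.

**Fact 1** (Janson 1997). Let $p_j$ be the orthonormal Hermite polynomial of degree $j$, let $\xi$ be standard Gaussian, and let $v,v'$ be unit vectors. Then $\mathbb E[p_j(v^\top\xi)p_j(v'^\top\xi)]=(v^\top v')^j$. For even $j\ge4$, the degree-$j$ component of $|v^\top\xi|$ is $\alpha_jp_j(v^\top\xi)$, where
$$\alpha_j^2=\frac2\pi\frac{((j-3)!!)^2}{j!}\ge\frac2{\pi j^3}.$$
By hypercontractivity and duality, for $q\ge2$ the degree-$j$ component $\Phi_j$ of any $\Phi\in L^2$ satisfies $\|\Phi_j\|_{L^2}\le(q-1)^{j/2}\|\Phi\|_{L^{q/(q-1)}}$.

**Fact 2.** Let $x_1,\dots,x_n$ be i.i.d. unit vectors, let $\mathcal F$ be as in the proof of Theorem 2, and let $\varphi$ be $1$-Lipschitz. Then
$$\mathbb E\sup_{\psi\in\mathcal F}\Big|\frac1n\sum_i\varphi(\psi(x_i))-\mathbb E\varphi(\psi(x_1))\Big|\le\frac C{\sqrt n}.$$
Indeed, the linear functions of norm at most $1$ have Rademacher complexity at most $n^{-1/2}$, and taking convex hulls does not change Rademacher complexity. Symmetrization and two applications of the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) give the bound.

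**Fact 3** (Grothendieck's inequality; see Alon and Naor 2006). For vectors $y_i,z_j$ of norm at most $1$, $|\sum_{i,j}M_{ij}\,y_i^\top z_j|\le8\|M\|_\square$.

**Fact 4** (Talagrand's inequality; see Bousquet 2002). Let $V_1,\dots,V_k$ be i.i.d. centered vectors in a Euclidean space, with $|V_l|\le b$ and covariance at most $vI$. For $t>0$, with probability at least $1-e^{-t}$,
$$\Big|\sum_lV_l\Big|\le2\sqrt{k\,\mathbb E|V_1|^2}+C\sqrt{kvt}+Cbt.$$

## References

Alon, N., and Naor, A. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing* 35(4).

Barak, B.; Raghavendra, P.; and Steurer, D. 2011. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*.

Bourgain, J.; Lindenstrauss, J.; and Milman, V. 1989. Approximation of zonoids by zonotopes. *Acta Mathematica* 162.

Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334(6).

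Charikar, M. S. 2002. Similarity estimation techniques from rounding algorithms. In *STOC*.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Kim, S.; Kim, J.; and Choi, S. 2018. On the optimal bit complexity of circulant binary embedding. In *AAAI*.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Li, Y.; Wang, R.; and Woodruff, D. P. 2019. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543.

Matoušek, J. 1996. Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177.

Oymak, S. 2016. Near-optimal sample complexity bounds for circulant binary embedding. arXiv:1603.03178.

Roth, K. F. 1954. On irregularities of distribution. *Mathematika* 1.

Vapnik, V. N., and Chervonenkis, A. Y. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16(2).

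Yi, X.; Caramanis, C.; and Price, E. 2015. Binary embedding: Fundamental limits and fast algorithm. In *ICML*.

Yu, F. X.; Kumar, S.; Gong, Y.; and Chang, S.-F. 2014. Circulant binary embedding. In *ICML*.

Yu, F. X.; Bhaskara, A.; Kumar, S.; Gong, Y.; and Chang, S.-F. 2015. On binary embedding using circulant matrices. arXiv:1511.06480.
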